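# The Optimal Round Complexity of Client-Centric Federated Adaptive Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In client-centric federated learning, each round collects reports from $m$ of $n$ clients, which work on outdated models with workloads of their own choosing. Sun, Wu, Huang and Zhang announced the nonconvex rate $O(1/\sqrt{mKT}+K^2/T+\tau_{\max}^2/T)$ for an adaptive server, assuming bounded gradients, heterogeneity and delays. We give a multiscale aggregation rule that needs none of these three bounds. Apart from a start-up term, and with smoothness and initial gap normalized to one, its rate is

$$O\left(\frac{\sigma_l}{\sqrt{mKT}}+\frac{1+\bar\tau}{T}+\min\left\{\frac{\sqrt n}{mT},\Big(\frac{\sigma_g}{mT}\Big)^{2/3}\right\}\right),$$

where $\bar\tau$ is the mean delay. Even without delays, this improves the $n^{2/3}$ dependence of SCAFFOLD-M to $\sqrt n$ under the same assumptions. A lower bound for all randomized algorithms shows that the resulting round complexity, start-up included, is optimal up to a universal constant.

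## 1 Introduction

Federated learning (FL) trains one model on data that stay with many clients. The client-centric model of Sun et al. [1] lets clients report late and choose how much to compute, while the server runs an adaptive optimizer. Two obstacles stand in the way of an optimal rate.

- **Two kinds of variance.** Recursive estimators reduce the variance of client sampling optimally, but they accumulate local gradient noise unless the sample losses are smooth. Control variates tolerate this noise, but the best guarantee we know for them pays $n^{2/3}$ [2].
- **Client-dependent delays.** Discarding a stale report is harmless when all clients hold the same data. When slow clients hold different data, it changes the objective.

We address both by writing the current gradient as a telescoping sum over dyadic time scales. Each report contributes to one randomly chosen scale. Our contributions are as follows.

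- We prove the rate above for Adagrad, Adam and AMSGrad servers with momentum and a bounded preconditioner ratio (Theorem 4.1, Corollary 4.2). We also cover unmodified Adagrad with an arbitrary learning rate (Theorem 4.3).
- We determine the minimax number of rounds in all parameters, with no logarithmic gap (Theorem 4.4).
- We show that the main inequality of [1] fails under partial participation (Section 3.1). Our method attains the rate announced there and improves on it.

**Organization.** Section 2 gives the model and the known rates. Section 3 presents the method, and Section 4 states the results. Sections 5 and 6 discuss related work and conclude. The proofs are in the Appendix.

## 2 Background

### 2.1 Client-Centric Federated Learning

The problem is
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad n\ge2 .$$
There are rounds $t=0,\dots,T-1$. At the start of each round the server publishes a message based on the reports of earlier rounds. It then receives reports from a set $\mathcal S_t$ of $m$ clients.

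Client $i\in\mathcal S_t$ has worked from the message of round $t-\tau_{t,i}$, where $0\le\tau_{t,i}\le t$. Its workload is an integer $K_{t,i}\ge1$. We allow it $2K_{t,i}$ stochastic gradients, twice the count in [1], in both the upper and the lower bound. The array $(\tau_{t,i},K_{t,i})$ is the *schedule*. Its mean delay and harmonic-mean workload are given by
$$\bar\tau=\frac1{nT}\sum_{t,i}\tau_{t,i},\qquad \frac1K=\frac1{nT}\sum_{t,i}\frac1{K_{t,i}} .$$

### 2.2 Known Guarantees

The table lists bounds on the squared gradient norm. Smoothness and initial gap are set to one, and initialization costs are omitted. The local and global variances are $\sigma_l^2$ and $\sigma_g^2$, and $G$ bounds the stochastic gradients. The quantity $\tau_{\rm avg}\ge\bar\tau$ is the time average of the largest delay in a round.

| Method | Rate | Restrictions |
|---|---|---|
| CC-FedAdagrad [1], as announced | $\frac1{\sqrt{mKT}}+\frac{K^2+\tau_{\max}^2}{T}$ | $G,\sigma_l,\sigma_g$ treated as constants |
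| FADAS [3] | $\frac{\sigma_l}{\sqrt{mKT}}+\frac{\sigma_g}{\sqrt{mT}}+\frac{1+G/\sqrt m+\tau_{\max}\tau_{\rm avg}}{T}$ | $G,\sigma_g<\infty$ |
| SCAFFOLD-M [2] | $\frac{\sigma_l}{\sqrt{mKT}}+\frac1T+\frac{n^{2/3}}{mT}$ | no delays |
| This paper | $\frac{\sigma_l}{\sqrt{mKT}}+\frac{1+\bar\tau}T+\min\{\frac{\sqrt n}{mT},(\frac{\sigma_g}{mT})^{2/3}\}$ | none of these |

## 3 Multiscale Client-Centric Adaptive Optimization

### 3.1 Limitations of Plain Buffer Averaging

The method of [1] averages the current buffer. In Theorem 4.1 of [1], the coefficient of $\sigma_g^2$ vanishes with the local learning rate $\eta_l$. The following example shows that this cannot be correct.

Take $n=2$, $m=K=1$, $T=2$, exact gradients, no momentum and no delay. Let
$$f_{1,2}(x)=\sqrt{1+x^2}\pm x,\qquad x_0=0 .$$
Then $L=\sigma_g=1$, $G=2$, and $x_0$ minimizes $f$. The claimed bound on the average squared gradient is $240\eta_l^2$.

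In the notation of [1], let $\eta_l\to0$ with $\eta\eta_l=\epsilon/12$. All the step-size conditions eventually hold, and the bound tends to zero. However, $|x_1|\to1/12$, or $1/24$ if the accumulator starts at $\epsilon^2$. The average squared gradient therefore stays bounded away from zero. The faulty step is the cancellation between the terms called $\mathcal G_1$ and $\mathcal G_2$ in that proof.

### 3.2 Methodology

#### 3.2.1 Workflow

**Stages.** Choose an integer $h$ with $1\le h\le T/4$, and put
$$R=\lfloor T/(4h)\rfloor,\qquad B=mh .$$
The last $2hR$ rounds form stages $r=0,\dots,R-1$ of $2h$ rounds each. The model during stage $r$ is $x_r$. The earlier rounds, at least $T/2$ of them, form the *warm-up*.

**Blocks.** For integers $j\ge0$ and $k\ge1$ with $(k+1)2^j\le R$, block $(j,k)$ consists of stages $k2^j,\dots,(k+1)2^j-1$. Its two anchors, known when the block begins, are
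$$y_{j,k}=x_{k2^j},\qquad y'_{j,k}=x_{2^{j+1}\lfloor (k-1)/2\rfloor}.$$
Its *window* $W_{j,k}$ is its second half, which has $w_j=2^jh$ rounds. A report received in this window is *late* if its delay exceeds $w_j$. A report that is not late was computed from a message published inside the block.

**Levels.** Let $j^*=\lfloor\log_2B\rfloor$, and define a distribution on $j\ge0$ by
$$\pi_j\propto(1+j)^{-2}+(1+|j-j^*|)^{-2}.$$

**Balanced averages.** Suppose a collection of reports has sender set $D$, with $N_i$ reports from client $i$. Its *balanced average* gives each report from $i$ the weight $1/(|D|N_i)$. An empty collection has average zero.

> **Algorithm 1 (client).** Draw a fresh level $j\sim\pi$. Let $\hat\nabla f_i$ denote an average of $K_{t,i}$ fresh stochastic gradients. Report $j$, the timestamp of the retrieved message, and one vector:
>
> 1. $\hat\nabla f_i(x_0)$, if the message is from the warm-up;
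> 2. $\hat\nabla f_i(y_{j,k})-\hat\nabla f_i(y'_{j,k})$, if it is from some block $(j,k)$;
> 3. zero otherwise.

> **Algorithm 2 (server).** Start with $\mu=\hat v=0$.
>
> 1. Let $u_0$ be the balanced average of all warm-up reports.
> 2. When block $(j,k)$ ends, take the level-$j$ reports received in $W_{j,k}$. Replace the late vectors by zero, keeping their weights. Let $u_{j,k}$ be the balanced average and $\ell_{j,k}$ the total weight of the late reports.
> 3. When stage $r$ ends, put $k_j(r)=\lfloor(r+1)/2^j\rfloor-1$ and
> $$g_r=u_0+\sum_{j:\,k_j(r)\ge1}u_{j,k_j(r)},\qquad s_r=\sum_{j:\,k_j(r)\ge1}2^j\ell_{j,k_j(r)} .$$
> 4. If $s_r>1$, set $x_{r+1}=x_r$. Otherwise call the stage *active*. Set $\mu\leftarrow\beta\mu+(1-\beta)g_r$, update $\hat v$ from $g_r$ by the Adagrad, Adam or AMSGrad rule, and set
> $$x_{r+1}=x_r-\eta P_r\mu,\qquad P_r=\operatorname{diag}\Big(\max\Big\{\frac{\epsilon_0}{\sqrt{\hat v}+\epsilon_0},\frac1\kappa\Big\}\Big).$$

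Here $\beta\in[0,1)$, $\epsilon_0>0$ and $\kappa\ge1$. The analysis uses only $\kappa^{-1}I\preceq P_r\preceq I$. The step-size condition of [1] already forces $\sqrt{\hat v}\le\epsilon_0$, which corresponds to $\kappa=2$.

#### 3.2.2 Key Algorithmic Designs

- **Two peaks in $\pi$.** Local noise matters most at the finest scale, while client sampling matters most near $j^*$. Both contributions decay geometrically away from their peaks, so no logarithm is lost.
- **Only differences are dropped.** A late report removes a gradient difference, whose size is controlled by smoothness regardless of heterogeneity. A delay $\tau$ affects only scales shorter than $\tau$, and their lengths sum to at most $2\tau$.
- **An observable staleness score.** The test $s_r\le1$ bounds the delay bias by a maximal average of recent step lengths. This works for any server optimizer.

A client downloads at most two models, uploads one vector, and stores nothing between reports. The server uses client identifiers and $O(nd\log(2R))$ memory.

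## 4 Convergence Analysis

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and $f(x_0)-\inf f\le F$.

**Assumption 2 (Local Noise).** Each query of client $i$ uses a fresh sample and returns an unbiased estimate of $\nabla f_i$ with variance at most $\sigma_l^2$.

**Assumption 3 (Uniform Arrival).** The sets $\mathcal S_t$ are independent uniform $m$-subsets of the clients, independent of the samples. The schedule is an arbitrary fixed array.

Uniform arrival is also assumed in [1, 3]. Delays and workloads may depend on the client in any way. Define
$$\sigma_g^2=\sup_x\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\in[0,\infty],$$
and let $\sigma_0^2$ be the value of this average at $x_0$. Write $\mathcal A$ for the set of active stages. Put $\rho=(1-m/n)^{T/2}$ and
$$V_0=\frac{\sigma_0^2\rho}{n(1-\rho)},\qquad V=\frac{\sigma_l^2}{BK}+\frac{\sigma_g^2}{B^2}\mathbf 1\{B<\sqrt n\}+V_0 .$$
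The middle term is absent when $B\ge\sqrt n$, even if $\sigma_g=\infty$. The start-up term satisfies $V_0\le2\sigma_0^2/(mT)$ and decays exponentially once $mT\ge n$. Throughout, $c$ and $C$ denote positive universal constants.

**Theorem 4.1 (Convergence).** Under Assumptions 1–3, run Algorithms 1 and 2 with $\eta\le c(1-\beta)/L$.

(a) The expected fraction of inactive stages is at most $16\bar\tau/h$. If no delay exceeds $h$, every stage is active.

(b) We have
$$\frac1R\,\mathbb E\sum_{r\in\mathcal A}\|\nabla f(x_r)\|^2\le\kappa\Big(\frac{4F}{\eta R}+CV\Big).\tag{1}$$

(c) Suppose $n\rho\le1/2$. With probability at least $1-n\rho$, every client reports during the warm-up. Conditionally on this event, (a) and (b) hold with $V_0$ deleted from $V$.

The proof is in Appendix A.

**Corollary 4.2 (Convergence Rate).** Fix $\beta$ and $\kappa$. Take $\eta=c(1-\beta)/L$ and
$$h=\left\lceil1+160\bar\tau+\sigma_l\sqrt{\frac{T}{mKLF}}+\min\Big\{\frac{\sqrt n}{m},\Big(\frac{\sigma_g^2T}{m^2LF}\Big)^{1/3}\Big\}\right\rceil .$$
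If $T\ge4h$, then at least nine tenths of the stages are active in expectation, and the left side of (1) is
$$O\left(\sqrt{\frac{LF\sigma_l^2}{mKT}}+\frac{LF(1+\bar\tau)}{T}+\min\Big\{\frac{\sqrt n\,LF}{mT},\Big(\frac{LF\sigma_g}{mT}\Big)^{2/3}\Big\}+V_0\right).\tag{2}$$
If $T<4h$, then $\|\nabla f(x_0)\|^2$ already satisfies (2).

With $\tau_{\max}$ in place of $\bar\tau$, every stage is active. In that case (2) bounds the plain average over the global models $x_0,\dots,x_{R-1}$, which is the criterion used in [1].

The next result removes the floor on $P_r$ and the condition on $\eta$, at the cost of a dimension factor and a logarithm.

**Theorem 4.3 (Unmodified Adagrad).** Under Assumptions 1–3, let the active stages use $\hat v\leftarrow\hat v+g_r^2$ and $x_{r+1}=x_r-\eta g_r/(\sqrt{\hat v}+\epsilon_0)$, coordinatewise. For all $\eta,\epsilon_0>0$,
$$\mathbb E\Big(\frac1R\sum_{r\in\mathcal A}\|\nabla f(x_r)\|^2\Big)^{1/2}\le C\Big(\frac{\epsilon_0+F/\eta+\eta Ld\Lambda}{\sqrt R}+\sqrt{d\Lambda V}\Big),$$
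where $\Lambda=\log\big(e+R(LF+V+dL^2\eta^2R^2)/\epsilon_0^2\big)$.

The proof is in Appendix A.

To state optimality, allow arbitrary randomized server and client procedures in the protocol of Section 2.1, with messages of any size. A client sees its delayed message and its own past, and chooses its $2K_{t,i}$ queries adaptively. This includes local SGD and control variates.

Fix integers $\tau\ge0$ and $K\ge1$. Let $T_\varepsilon$ be the least $T$ for which some algorithm outputs $\hat x$ with $\Pr(\|\nabla f(\hat x)\|\le\varepsilon)\ge2/3$. The guarantee must hold in every dimension, for every instance satisfying Assumptions 1–3 with heterogeneity at most $\sigma_g$, and for every schedule with mean delay at most $\tau$ and harmonic-mean workload at least $K$.

**Theorem 4.4 (Minimax Round Complexity).** If $0<\varepsilon^2\le c\min\{LF,\sigma_g^2\}$, then
$$T_\varepsilon=\Theta\left(T_0+\frac{LF}{\varepsilon^2}\Big(1+\tau+\frac{\min\{\sqrt n,\ \sigma_g/\varepsilon\}}{m}+\frac{\sigma_l^2}{mK\varepsilon^2}\Big)\right),$$
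where
$$T_0=\frac{\log(1+H)}{\log\frac{n}{n-m}},\qquad H=\min\Big\{n,\frac{\sigma_g^2}{n\varepsilon^2}\Big\},$$
and $T_0=0$ if $m=n$. The constants are universal, and $\sigma_g=\infty$ is allowed. Algorithms 1 and 2 attain the upper bound by returning the model of a uniformly random stage.

The proof is in Appendix B.

**Remark 4.5 (Linear Speedup).** Treat $L,F,\sigma_l,\sigma_g$ as constants, as in [1]. The weighted AM–GM inequality gives $(mT)^{-2/3}\le(mKT)^{-1/2}+K/(mT)$. Hence, uniformly in $n$, (2) is
$$O\Big(\frac1{\sqrt{mKT}}+\frac{K}{mT}+\frac{1+\bar\tau}T\Big).$$
The first term dominates once $T\ge\max\{K^3/m,\ mK(1+\bar\tau)^2\}$. The threshold announced in [1] is $\max\{mK^5,\ mK\tau_{\max}^4\}$.

**Remark 4.6 (Can the Median Delay Replace the Mean?).** Not when $\sigma_g=\infty$. Suppose $\alpha n\ge2$ clients have delay $\tau$ and the rest have none. If $\alpha LF/\varepsilon^2\ge C$, then $\Omega(\alpha\tau LF/\varepsilon^2)$ rounds are necessary (Appendix B.3). For $\alpha<1/2$ the median delay is zero.

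**Remark 4.7 (Noisy Finite Sums).** Take $m=K=1$ with no delays, and let the algorithm choose component indices. The proof uses the warm-up only through the mean squared error of $u_0$, so a direct pass over the components can replace it. For $\varepsilon^2\le LF$ this gives $O(n+(\sqrt n+\sigma_l^2/\varepsilon^2)LF/\varepsilon^2)$ noisy gradient calls. Noisy finite-sum oracles are listed as an open direction in [4].

## 5 Related Work

### 5.1 Adaptive and Asynchronous Optimization

Server-side adaptivity was developed in [5] and combined with asynchronous buffers in [1, 3]. The delay-adaptive version of FADAS [3] removes $\tau_{\max}$ from its rate but keeps the term $\sigma_g/\sqrt{mT}$. MasFL [6] removes heterogeneity bounds through momentum. FedSUM [7] permits arbitrary participation, which we do not treat, and its rate depends on the longest absence of any client.

For homogeneous data, mean-delay guarantees appear in [8, 9]. The ideas of testing for staleness and of batching only fresh gradients come from [8, 10, 11]. Malenia SGD [10] averages within each client before averaging across clients. For data-dependent delays, [12] proves a nonconvex rate under bounded gradients, with a delay term of order $T^{-2/3}$.

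### 5.2 Variance Reduction

The $\sqrt n$ and $\sigma_g^{2/3}$ dependences were known in synchronous FL with exact client gradients or smooth sample losses [2, 13, 14]. Jiang, Yu and Li [15] obtain variance-reduced rates with linear dependence on the maximum delay, assuming an average-smooth stochastic oracle. We assume no smoothness of the samples.

Nested reference points are due to Zhou, Xu and Gu [16], and sampling a level of a telescoping sum is familiar from multilevel Monte Carlo [17]. Our additions are the two-peaked level distribution, the treatment of late reports, and the tracking bound for arbitrary server updates.

### 5.3 Lower Bounds

Chain constructions and the radial map used below come from Carmon et al. [18]. Arjevani et al. [19] proved the $\sigma_l^2LF/\varepsilon^4$ sample lower bound and used a smooth cutoff to confine noise to the front of a chain. Peng, Tang and Jia [4] proved the $\sqrt nLF/\varepsilon^2$ bound for individually smooth finite sums. They spread each hidden direction over all components and place it behind a smooth gate.

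Our hard instance combines these ideas, using orthogonal pieces in place of the sign tables of [4]. We prove what we need directly, since Theorem 4.4 also involves local queries, delays and finite $\sigma_g$.

## 6 Conclusion

Multiscale aggregation attains the optimal round complexity of client-centric FL under uniform arrival, and it is compatible with the usual adaptive servers. The result requires changing both the aggregation rule and the local computation of [1]. We have not optimized constants or run experiments. The minimax result does not cover nonuniform arrivals or the nearly homogeneous regime $\sigma_g\lesssim\varepsilon$.

# Appendix

Appendix A proves the convergence results, and Appendix B proves the minimax theorem. Beyond elementary probability, we use only the Hardy–Littlewood maximal inequality [20]: for every nonnegative sequence $(a_s)_{s\in\mathbb Z}$,
$$\sum_r\Big(\sup_{l\ge1}\frac1l\sum_{s=r-l}^{r-1}a_s\Big)^2\le4\sum_sa_s^2.\tag{3}$$

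## A Proofs of Theorem 4.1, Corollary 4.2 and Theorem 4.3

### A.1 Balanced Averages

**Lemma A.1.** In a window of $w$ rounds, keep each report independently with probability $\pi\in(0,1]$. Let $\omega_{t,i}$ be its balanced weight, with $\omega_{t,i}=0$ if there is no kept report from $i$ in round $t$. Put
$$p=\pi m/n,\qquad\lambda=\pi mw,\qquad q=1-(1-p)^w .$$
Then
$$\mathbb E\omega_{t,i}\le\frac1{nw},\qquad\mathbb E\omega_{t,i}^2\le\frac{16}{nw\lambda},\qquad\frac{1-q}{nq}\le\min\Big\{\frac1\lambda,\frac{6n^2}{\lambda^3}\Big\}.\tag{4}$$
For fixed vectors $v_1,\dots,v_n$ with mean $\bar v$ and $\operatorname{var}(v)=\frac1n\sum_i\|v_i-\bar v\|^2$,
$$\mathbb E\Big\|\sum_{t,i}\omega_{t,i}v_i-\bar v\Big\|^2\le\frac{8(1-q)}{nq}\operatorname{var}(v)+(1-\pi)^{mw}\|\bar v\|^2.\tag{5}$$

*Proof.* Since $1-q\le e^{-\lambda/n}$, we have $(1-q)/(nq)\le1/(n(e^{\lambda/n}-1))$. The linear and cubic terms of the exponential series give the last bound in (4).

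Let $X=|D|$, so that $\mathbb EX=nq$. Two given clients both supply a kept report in a round with probability $\pi^2m(m-1)/(n(n-1))\le p^2$. They are therefore both absent from $D$ with probability at most $(1-q)^2$. It follows that
$$\operatorname{Var}X\le nq(1-q).\tag{6}$$
Use $a=nq$ in the identity
$$\frac1{X+1}=\frac1{a+1}-\frac{X-a}{(a+1)^2}+\frac{(X-a)^2}{(a+1)^2(X+1)} .$$
With (6), it gives $\mathbb E\frac1{X+1}\le\frac{2-q}{nq+1}$. Consequently,
$$\mathbb E\Big[\frac{n-X}X;\,X\ge1\Big]\le2\,\mathbb E\frac{n-X}{X+1}\le\frac{2(2n+1)(1-q)}{nq+1}\le\frac{4(1-q)}q.\tag{7}$$

Given $X\ge1$, the set $D$ is a uniform subset of size $X$. The mean of $v$ over $D$ then has mean squared error $\frac{n-X}{(n-1)X}\operatorname{var}(v)$. Since $\Pr(X=0)=(1-\pi)^{mw}$ and $n-1\ge n/2$, (7) proves (5).

By symmetry, all $nw$ weights have the same distribution. Their sum is at most one, which proves the first bound in (4). For the second, write $\sum\omega_{t,i}^2=X^{-2}\sum_{i\in D}1/N_i$ and split into two events.

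- Since $N_i\sim\mathrm{Bin}(w,p)$, we have $\mathbb E[1/N_i;N_i\ge1]\le2\,\mathbb E\frac1{N_i+1}\le\frac2{wp}$. The event $X\ge n/2$ therefore contributes at most $8/\lambda$.
- On $1\le X<n/2$, the sum is at most $\frac1X\le\frac2n\cdot\frac{n-X}X$. By (7), this event also contributes at most $8/\lambda$.

Dividing the total by $nw$ finishes the proof. ∎

### A.2 Tracking the Gradient

Define
$$Q=\sum_{r=0}^{R-1}\|x_{r+1}-x_r\|^2,\qquad Z=\sum_{r\in\mathcal A}\|g_r-\nabla f(x_r)\|^2 .$$

**Lemma A.2.** Suppose each $x_{r+1}$ is square integrable and is determined by the reports received through stage $r$. Then, for a universal constant $C_0$,
$$\mathbb EZ\le C_0\big(L^2\,\mathbb EQ+RV\big).$$

*Proof.* The normalizing constant of $\pi$ is less than $4$. Hence $\pi_j^{-1}\le4(1+\min\{j,|j-j^*|\})^2$, and
$$\sum_{j\ge0}\big(2^{-j}+2^{-|j-j^*|}\big)\pi_j^{-4}\le C.\tag{8}$$
We also use $T\le8hR$, and write $\lambda_j=\pi_jmw_j=\pi_j2^jB$.

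For a fixed $r$, the indices satisfy $k_0=r$ and $k_{j+1}=\lfloor(k_j-1)/2\rfloor$. They decrease to zero before becoming negative. The anchors therefore telescope:
$$\nabla f(x_r)=\nabla f(x_0)+\sum_{j:\,k_j\ge1}\big(\nabla f(y_{j,k_j})-\nabla f(y'_{j,k_j})\big).$$

For one block, put $v_i=\nabla f_i(y_{j,k})-\nabla f_i(y'_{j,k})$. These vectors are determined before the block begins. The arrivals and levels in its window are independent of that history. An on-time report equals $v_i+\xi_{t,i}$. Given the history, arrivals and levels, the noises $\xi_{t,i}$ are independent and centered, with variance at most $2\sigma_l^2/K_{t,i}$. Thus
$$u_{j,k}-\bar v=\underbrace{\sum_{\text{on time}}\omega_{t,i}\xi_{t,i}}_{a_{j,k}}+\underbrace{\sum_{t,i}\omega_{t,i}v_i-\bar v}_{b_{j,k}}-\underbrace{\sum_{\text{late}}\omega_{t,i}v_i}_{c_{j,k}} .$$
Accordingly,
$$g_r-\nabla f(x_r)=A_1+A_{2,r}+A_{3,r}-A_{4,r}.$$
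Here $A_1=u_0-\nabla f(x_0)$, and the other three terms sum $a$, $b$ and $c$ over the blocks used at stage $r$.

A level-$j$ block is used in at most $2^j$ stages. Cauchy–Schwarz with weights $\pi_j$ therefore gives, for any vectors $e_{j,k}$,
$$\sum_r\Big\|\sum_je_{j,k_j(r)}\Big\|^2\le\sum_j\frac{2^j}{\pi_j}\sum_k\|e_{j,k}\|^2.\tag{9}$$
This requires no independence between levels.

**Bounding $A_1$.** Apply Lemma A.1 with $\pi=1$ and $w\ge T/2$. The sampling error and the noise are orthogonal, so
$$\mathbb E\|A_1\|^2\le8V_0+\frac{16\sigma_l^2}{nmw^2}\cdot\frac{nT}K\le8V_0+\frac{16\sigma_l^2}{BK}.$$

**Bounding $A_2$.** The windows of one level are disjoint. By (4),
$$\sum_k\mathbb E\|a_{j,k}\|^2\le\frac{32\sigma_l^2}{nw_j\lambda_j}\cdot\frac{nT}K\le\frac{256R\sigma_l^2}{4^j\pi_jBK}.$$
Equations (8) and (9) give $\sum_r\mathbb E\|A_{2,r}\|^2\le CR\sigma_l^2/(BK)$.

**Bounding $A_3$.** For odd $k$, the index intervals between the two anchors are disjoint and have length $2^j$. For even $k$, they are disjoint and have length $2^{j+1}$. Hence
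$$\sum_k\|y_{j,k}-y'_{j,k}\|^2\le3\cdot2^jQ.\tag{10}$$
Smoothness gives $\operatorname{var}(v)+\|\bar v\|^2\le L^2\|y_{j,k}-y'_{j,k}\|^2$. We also have $\operatorname{var}(v)\le4\sigma_g^2$.

Insert (5) into (9), and use (8), (10) and $2^{j^*}\le B<2^{j^*+1}$. There are four contributions.

- *Empty windows.* Since $(1-\pi_j)^{mw_j}\le e^{-\lambda_j}\le6/\lambda_j^3$, these contribute at most
$$18L^2\,\mathbb EQ\sum_j\frac{2^{-j}}{B^3\pi_j^4}\le CL^2\,\mathbb EQ .$$
- *Variance at levels $j\le j^*$.* The bound $1/\lambda_j$ in (4) gives at most
$$24L^2\,\mathbb EQ\sum_{j\le j^*}\frac{2^j}{B\pi_j^2}\le CL^2\,\mathbb EQ .$$
- *Variance at levels $j>j^*$, when $B\ge\sqrt n$.* The bound $6n^2/\lambda_j^3\le6B/(\pi_j^38^j)$ gives at most
$$144L^2\,\mathbb EQ\sum_{j>j^*}\frac{B}{2^j\pi_j^4}\le CL^2\,\mathbb EQ .$$
- *Variance at levels $j>j^*$, when $B<\sqrt n$.* Level $j$ has at most $R/2^j$ blocks. The bounds $1/\lambda_j$ and $\operatorname{var}(v)\le4\sigma_g^2$ give at most
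$$32R\sigma_g^2\sum_{j>j^*}\frac1{2^jB\pi_j^2}\le\frac{CR\sigma_g^2}{B^2}.$$

**Bounding $A_4$.** Let $\mathcal M_r$ be the maximal average in (3) for the sequence $\|x_{s+1}-x_s\|$, extended by zero outside $0\le s<R$.

If block $(j,k)$ is used at stage $r$, then $k2^j\le r<(k+2)2^j$. Both anchor indices thus lie in $[r-4\cdot2^j,r]$, and
$$\|c_{j,k}\|\le L\ell_{j,k}\|y_{j,k}-y'_{j,k}\|\le4L\,2^j\ell_{j,k}\,\mathcal M_r .$$
It follows that $\|A_{4,r}\|\le4Ls_r\mathcal M_r$. Active stages have $s_r\le1$, so (3) gives, on every sample path,
$$\sum_{r\in\mathcal A}\|A_{4,r}\|^2\le64L^2Q .$$

Adding the four bounds proves the lemma. ∎

### A.3 Proof of Theorem 4.1

**Part (a).** By (4),
$$\mathbb E\ell_{j,k}\le\frac1{nw_j}\sum_{t\in W_{j,k}}\sum_i\mathbf 1\{\tau_{t,i}>2^jh\}.$$
Each block is used at most $2^j$ times, so
$$\mathbb E\sum_rs_r\le\frac1{nh}\sum_{t,i}\ \sum_{j:\,2^j<\tau_{t,i}/h}2^j\le\frac{2T\bar\tau}{h^2}\le\frac{16R\bar\tau}h .$$
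Every inactive stage has $s_r>1$, which proves the bound. If no delay exceeds $h$, no report is late.

**Part (b).** The iterates are square integrable by induction, because gradients grow at most linearly and all weights are at most one.

Number the active stages $a=1,2,\dots$. At the $a$-th one, let $\nabla_a$ be the true gradient, $e_a$ the error of $g_r$, $\mu_a$ the updated momentum, and $\delta_a=-\eta P\mu_a$ the step. Set $\mu_0=0$ and $\nabla_0=\nabla f(x_0)$, and put $\hat e_a=\mu_a-\nabla_a$. Then
$$\hat e_a=\beta\hat e_{a-1}+(1-\beta)\Big(e_a+\frac\beta{1-\beta}(\nabla_{a-1}-\nabla_a)\Big).$$
Apply convexity of the squared norm and sum over $a$. Since $\|\nabla f(x_0)\|^2\le2LF$,
$$\sum_{a\ge1}\|\hat e_a\|^2\le\frac{2LF}{1-\beta}+2Z+\frac{2L^2Q}{(1-\beta)^2}.\tag{11}$$

Write $\|v\|_P^2=v^\top Pv$. Since $\kappa^{-1}I\preceq P\preceq I$ and $P^2\preceq P$,
$$2\langle\nabla_a,P\mu_a\rangle=\|\nabla_a\|_P^2+\|\mu_a\|_P^2-\|\hat e_a\|_P^2\ge\frac{\|\nabla_a\|^2}\kappa+\frac{\|\delta_a\|^2}{\eta^2}-\|\hat e_a\|^2 .$$
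Insert this into $f(x+\delta_a)\le f(x)+\langle\nabla_a,\delta_a\rangle+\frac L2\|\delta_a\|^2$. Summing and using (11) gives
$$\frac1\kappa\sum_{a\ge1}\|\nabla_a\|^2\le\frac{2F}\eta+\frac{2LF}{1-\beta}+2Z-\Big(\frac1{\eta^2}-\frac L\eta-\frac{2L^2}{(1-\beta)^2}\Big)Q .$$
Take expectations and apply Lemma A.2. If $c+2c^2+2C_0c^2\le1$, the total coefficient of $\mathbb EQ$ is nonpositive. Also $2LF/(1-\beta)\le2F/\eta$. This proves (1).

**Part (c).** The probability bound is a union bound. The event depends only on the warm-up arrivals, so conditioning on it preserves all the block estimates. On this event the sampling error in $A_1$ is zero. Conditioning multiplies the bound on the warm-up noise by at most two. ∎

### A.4 Proof of Corollary 4.2

Part (a) gives the fraction of active stages. Since $R\ge T/(8h)$, the first term of (1) is $O(LFh/T)$, which is bounded by (2). The choice of $h$ also gives
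$$\frac{\sigma_l^2}{BK}\le\sqrt{\frac{LF\sigma_l^2}{mKT}} .$$
If $B<\sqrt n$, the minimum in the definition of $h$ is attained by its second entry, and so is the minimum in (2). In that case $\sigma_g^2/B^2\le(LF\sigma_g/(mT))^{2/3}$. Finally, if $T<4h$, then $\|\nabla f(x_0)\|^2\le2LF\le8LFh/T$. ∎

### A.5 Proof of Theorem 4.3

Let $S=\sum_{r\in\mathcal A}\|g_r\|^2$. Every step has length at most $\eta\sqrt d$. Therefore $Q\le Rd\eta^2$ and $\|\nabla f(x_r)\|^2\le4LF+2dL^2\eta^2R^2$. Lemma A.2 then gives
$$\mathbb ES\le CR(LF+V+dL^2\eta^2R^2).$$

For nonnegative numbers $b_a$, comparison with an integral gives
$$\sum_a\frac{b_a}{\epsilon_0^2+b_1+\dots+b_a}\le\log\Big(1+\frac{\sum_ab_a}{\epsilon_0^2}\Big).$$
Applying this in each coordinate yields $Q\le d\eta^2\log(1+S/\epsilon_0^2)$. By Jensen's inequality, $\mathbb EQ\le Cd\eta^2\Lambda$.

Every coordinate of $\hat v$ is at most $S$. Smoothness and Cauchy–Schwarz give
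$$\eta(\sqrt S-\epsilon_0)\le\frac{\eta S}{\sqrt S+\epsilon_0}\le\sum_{r\in\mathcal A}\langle g_r,x_r-x_{r+1}\rangle\le F+\sqrt{ZQ}+\frac{LQ}2 .$$
By Lemma A.2, $\mathbb E\sqrt{ZQ}\le C(L\,\mathbb EQ+\sqrt{RV\,\mathbb EQ})$. Hence
$$\mathbb E\sqrt S\le\epsilon_0+F/\eta+C\big(\eta Ld\Lambda+\sqrt{RVd\Lambda}\big).$$
To finish, use $(\sum_{r\in\mathcal A}\|\nabla f(x_r)\|^2)^{1/2}\le\sqrt S+\sqrt Z$ and apply Lemma A.2 once more. ∎

## B Proof of Theorem 4.4

### B.1 Upper Bound

Fix $\beta$ and $\kappa$, and take $\eta=c(1-\beta)/L$. For a large constant $C_1$, choose
$$h=\Big\lceil C_1\Big(1+\tau+\frac{\min\{\sqrt n,\sigma_g/\varepsilon\}}m+\frac{\sigma_l^2}{mK\varepsilon^2}\Big)\Big\rceil,\qquad T=\Big\lceil C_1\Big(T_0+\frac{hLF}{\varepsilon^2}\Big)\Big\rceil .$$
All terms of (1) other than $V_0$ are then $O(\varepsilon^2/C_1)$. Moreover, $\rho\le(1+H)^{-C_1/2}\le(1+C_1H/2)^{-1}$.

If $H=\sigma_g^2/(n\varepsilon^2)$, this gives $V_0\le2\varepsilon^2/C_1$. If $H=n$, it gives $n\rho\le2/C_1$, and we use part (c).

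In either case, part (a) and Markov's inequality show that a uniformly chosen stage is inactive or has gradient norm above $\varepsilon$ with probability $O(1/C_1)$. This is at most $1/3$ for large $C_1$.

### B.2 A Hard Chain

Fix integers $M,N\ge2$ and weights $\alpha_1,\dots,\alpha_N\ge1/(2N)$ that sum to one. In this appendix, write $x=(x^1,\dots,x^M)$ with $x^k\in(\mathbb R^{d_0})^N$. The starting point is zero.

For each *link* $k\le M$ and each $p\le N$, let the *piece* $e_{k,p}$ be a unit vector in the $p$-th copy of $\mathbb R^{d_0}$. Put
$$u_k=\frac1{\sqrt N}\sum_pe_{k,p},\qquad a_{k,p}=\frac{e_{k,p}}{\alpha_p\sqrt N},\qquad\Pi(y)=\frac y{\sqrt{1+\|y\|^2}},\qquad z_k=\langle u_k,\Pi(x^k)\rangle .$$
Then $\|u_k\|=1$, $\|a_{k,p}\|\le2\sqrt N$ and $\sum_p\alpha_pa_{k,p}=u_k$.

Fix a smooth nondecreasing function $\phi$ that equals $0$ on $(-\infty,3/4]$ and $1$ on $[4/5,\infty)$, and let $\psi=\phi^2$. Write $\psi_0=1$, $\psi_k=\psi(z_k)$ and $\Sigma_k=\psi_k+\dots+\psi_M$. Define
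$$\Phi(x)=\frac{\|x\|^2}{20}-\sum_{k=1}^M\psi_{k-1}(1+z_k),$$
$$\Phi_p(x)=\Phi(x)-\sum_{k=1}^M\psi_{k-1}e^{-\Sigma_k}\langle a_{k,p}-u_k,\Pi(x^k)\rangle .$$

**Lemma B.1.** The following hold with universal constants.

1. $\sum_p\alpha_p\Phi_p=\Phi$, and $\Phi(0)-\inf\Phi\le2M$.
2. $\Phi$ is $C$-smooth, each $\Phi_p$ is $C\sqrt N$-smooth, and $\|\nabla\Phi_p-\nabla\Phi\|\le C\sqrt N$.
3. If $z_M<4/5$, then $\|\nabla\Phi(x)\|\ge c_1>0$.
4. If $z_k,\dots,z_M<3/4$, then $\nabla\Phi_p(x)=G_{k,p}(x)$. Here $G_{k,p}$ is defined everywhere and depends only on $e_{k,p}$ and the pieces of the links before $k$.

*Proof.* Item 1 follows from the definitions and $|z_k|<1$.

*Item 2.* Differentiate along a unit direction whose $k$-th block has norm $t_k$, and put $t_0=0$. Let $v_k=\langle a_{k,p}-u_k,\Pi(x^k)\rangle/(3\sqrt N)$, so that $|v_k|\le1$. The first two derivatives of $\Pi$ have dimension-free bounds, and $\psi=\phi^2$. Therefore
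$$|\dot z_k|,|\dot v_k|\le t_k,\qquad|\dot\psi_k|\le C\sqrt{\psi_k}\,t_k,\qquad|\ddot z_k|,|\ddot v_k|,|\ddot\psi_k|\le Ct_k^2 .$$
This gives $|\ddot\Phi|\le\frac1{10}+C\sum_k(t_{k-1}+t_k)^2\le C$.

By Cauchy–Schwarz, $|\dot\Sigma_k|\le C\sqrt{\Sigma_k}$. Also $|\ddot\Sigma_k|\le C$. Hence $e^{-\Sigma_k}$ and its first two derivatives are bounded by $Ce^{-\Sigma_k/2}$.

Put $\gamma_k=(\psi_{k-1}e^{-\Sigma_k/2})^{1/2}$. The intervals $[\Sigma_k,\Sigma_k+\psi_{k-1})$ are disjoint and have length at most one, so
$$\sum_k\gamma_k^2\le e^{1/2}\int_0^\infty e^{-s/2}\,ds<4 .$$
By the product rule, the first and second derivatives of $\psi_{k-1}e^{-\Sigma_k}v_k$ are both bounded by $C(\gamma_k+t_{k-1}+t_k)^2$. Summing over $k$ and multiplying by $3\sqrt N$ proves item 2.

*Item 3.* Let $k$ be the first index with $z:=z_k<4/5$, so that $\psi_{k-1}=1$. With $b=\sqrt{1+\|x^k\|^2}$,
$$\nabla_{x^k}\Phi=-\frac\theta b\big(u_k-z\,\Pi(x^k)\big)+\frac{x^k}{10}.$$
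Here $\theta=1+\psi'(z)(1+z_{k+1})\in[1,C]$, with $\theta=1$ if $k=M$. The components along $u_k$ and orthogonal to it are
$$-\frac{\theta(1-z^2)}b+\frac{bz}{10}\qquad\text{and}\qquad\Big(\frac{\theta z}{b^2}+\frac1{10}\Big)x^k_\perp .$$
They cannot both vanish when $z\le4/5$. If the first vanishes, then $z>0$. The second then forces $x^k_\perp=0$, so $b^{-2}=1-z^2$. This gives $z/10=\theta(1-z^2)^2\ge(9/25)^2>0.08$, a contradiction.

The norm of this block gradient is a fixed continuous function of the three scalars $\langle u_k,x^k\rangle$, $\|x^k_\perp\|$ and $\theta$. It is at least $\|x^k\|/10-C$. By compactness, it has a positive universal minimum on the closed set $z\le4/5$, $\theta\in[1,C]$.

*Item 4.* In a neighborhood of $x$ we have $\psi_k=\dots=\psi_M=0$. The summands after $k$ vanish, and the two $k$-th summands combine to
$$-\psi_{k-1}\big(1+\langle a_{k,p},\Pi(x^k)\rangle\big).$$
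Take $G_{k,p}$ to be the gradient of the expression obtained from $\Phi_p$ by setting $\psi_k,\dots,\psi_M$ to zero. ∎

Now draw the pieces independently and uniformly from their spheres. Condition on all other randomness. There are at most $2mKT$ query slots.

**Lemma B.2.** Suppose each slot has a label $(k,p)$ with $k<M$, independent of the pieces, and is answered with $\nabla\Phi_p$. For every slot labeled $(k,p)$, suppose that the slots whose answers can influence its query satisfy two conditions:

- their first labels are at most $k$;
- those with first label $k$ have at most $N/2$ distinct second labels.

Then, for large $d_0$, the output satisfies $z_M<3/4$ with probability at least $0.9$.

*Proof.* Consider a surrogate run that answers slot $(k,p)$ with $G_{k,p}$. In this run, the query in such a slot depends only on the earlier links and on a fixed set of at most $N/2$ pieces of link $k$. The output is independent of link $M$.

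Fix such a query and an index $k'\ge k$. The pieces on which the query may depend contribute at most $1/\sqrt2$ to $z_{k'}$. The other pieces are independent of the query, so their contribution is centered with variance at most $1/d_0$. Since $1/\sqrt2+0.04<3/4$, Chebyshev's inequality gives
$$\Pr(z_{k'}\ge3/4)\le625/d_0 .$$
The same bound holds for $z_M$ at the output.

If $d_0\ge6250(2mKT+1)M$, then with probability at least $0.9$ none of these events occurs. In that case Lemma B.1(4) shows that every surrogate answer is the true answer. The two runs then coincide, by induction over the slots. ∎

### B.3 The Delay, Noise and Heterogeneity Terms

Let $L_0$ bound the smoothness of the unscaled client losses, and put $\nu=2\varepsilon/c_1$. Replace each loss $\Psi$ by
$$x\mapsto\frac{\nu^2L_0}L\,\Psi\Big(\frac{Lx}{\nu L_0}\Big),\qquad\text{and take}\qquad M=\Big\lfloor\frac{LF}{2\nu^2L_0}\Big\rfloor .$$
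The scaled losses are $L$-smooth, the gap is at most $F$, and gradients are multiplied by $\nu$. An output with $z_M<3/4$ has gradient norm at least $2\varepsilon$.

Set every workload to $K$. Divide the rounds into epochs of $E$ rounds, and give the slots of epoch $k$ the first label $k$. Suppose $M\ge2$ and the two conditions of Lemma B.2 hold. Averaging over the pieces then shows that every algorithm with $T\le(M-1)E$ fails on some fixed instance. Thus
$$T_\varepsilon\ge c\,\frac{E}{L_0}\cdot\frac{LF}{\varepsilon^2}.\tag{12}$$
When $L_0=C$, the hypothesis $\varepsilon^2\le cLF$ ensures $M\ge2$.

Below, *splitting into $N$ groups* means using group sizes that differ by at most one and giving group $p$ the loss $\Phi_p$. The weight $\alpha_p$ is that group's share of the clients, so $\alpha_p\ge1/(2N)$.

**Delay.** Split into $N=2$ groups, with exact gradients and $\tau_{t,i}=\min\{t,\tau\}$. Then $L_0=C$, and the heterogeneity is at most $C\varepsilon\le\sigma_g$.

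Take $E=\tau+1$. A client's delayed message depends only on reports from earlier epochs. From the current epoch, the client sees only its own answers, which have one second label. Hence (12) gives $T_\varepsilon\ge c(1+\tau)LF/\varepsilon^2$.

For Remark 4.6, split only the $\alpha n$ slow clients, multiply their losses by $1/\alpha$, and give the others zero loss. The fast clients' answers carry no information. The same argument applies with $L_0=C/\alpha$.

**Noise.** Let $N=\lfloor c\sigma_l^2/\varepsilon^2\rfloor$. If $N<4mK$, the noise term is $O(LF/\varepsilon^2)$ and is covered by the delay bound.

Otherwise, give every client the loss $\Phi$ and take $\alpha_p=1/N$. Answer each query with $\nabla\Phi_p$ for a fresh uniform $p$. After scaling, this oracle is unbiased with variance at most $C\nu^2N\le\sigma_l^2$, and $L_0=C$. An epoch of $E=\lfloor N/(4mK)\rfloor$ rounds has at most $N/2$ slots. Hence (12) gives $T_\varepsilon\ge c\sigma_l^2LF/(mK\varepsilon^4)$.

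**Heterogeneity.** Let $N=\lfloor\min\{n,c\sigma_g^2/\varepsilon^2\}\rfloor$. The hypothesis on $\varepsilon$ ensures $N\ge2$. We must prove
$$T_\varepsilon\ge c\,\frac{\sqrt N\,LF}{m\varepsilon^2}.\tag{13}$$
If $N<2m$, this follows from the delay bound.

Otherwise, split into $N$ groups with exact gradients. The heterogeneity is at most $C\nu\sqrt N\le\sigma_g$, and $L_0=C\sqrt N$. An epoch of $E=\lfloor N/(2m)\rfloor$ rounds meets at most $N/2$ groups, however many queries each client makes. If $M\ge2$, (12) proves (13).

If $M<2$, then $LF/\varepsilon^2\le C\sqrt N$, so the right side of (13) is $O(N/m)$. Here $m\le n/2$ and $N/n\le\min\{1,H\}$. Therefore
$$T_0\ge\frac{N/(2n)}{2m/n}=\frac N{4m},$$
and (13) follows from the next subsection.

### B.4 The Start-Up Term

Suppose $m<n$ and $1\le T\le T_0/640$. Let $D$ be the set of clients that ever report, let $X=|D|$, and put $q=1-(1-m/n)^T$. Then
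$$\frac q{1-q}\le(1+H)^{1/640}-1\le\frac H{640}.$$
Markov's inequality gives $X\le20nq$ with probability at least $0.95$. By (6) and Chebyshev's inequality,
$$\Pr\Big(n-X<\frac{n(1-q)}2\Big)\le\frac{4q}{n(1-q)}\le\frac1{160}.$$
So, with probability at least $0.94$,
$$\frac{n-X}X\ge\frac{16}H.\tag{14}$$

Let $\sigma^2=Hn\varepsilon^2\le\sigma_g^2$. Draw independent vectors $\theta\sim\mathcal N(0,8\varepsilon^2I/d)$ and $\zeta_i\sim\mathcal N(0,\sigma^2I/(2d))$, and let $\bar\zeta$ be the mean of the $\zeta_i$. Define, with exact gradients,
$$f_i(x)=\frac L2\|x\|^2-\langle b_i,x\rangle,\qquad b_i=\theta+\zeta_i-\bar\zeta .$$
Then $\nabla f(x)=Lx-\theta$. As $d\to\infty$, the gap tends in probability to $4\varepsilon^2/L<F$. The squared heterogeneity is at most $\frac1n\sum_i\|\zeta_i\|^2$, which tends to $\sigma^2/2$. The instance is therefore admissible with probability $1-o(1)$.

Give the algorithm all of $(b_i)_{i\in D}$, and let $\bar b_D$ be their mean. Given $D$, the deviations $b_i-\bar b_D$ are independent of $(\theta,\bar b_D)$. The mean $\bar b_D$ equals $\theta$ plus independent Gaussian noise. On the event (14), the coordinate variance of this noise is
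$$\frac{\sigma^2}{2d}\Big(\frac1X-\frac1n\Big)=\frac{H\varepsilon^2}{2d}\cdot\frac{n-X}X\ge\frac{8\varepsilon^2}d .$$
The posterior of $\theta$ is then an isotropic Gaussian with coordinate variance at least $4\varepsilon^2/d$. A ball of given radius has the most mass when centered at the posterior mean. So any output satisfies $\|L\hat x-\theta\|\le\varepsilon$ with conditional probability at most $\Pr(\chi_d^2\le d/4)=o(1)$.

The overall success probability is at most $0.06+o(1)$. Some admissible instance therefore has success probability below $2/3$, and $T_\varepsilon\ge T_0/640$.

The maximum of the four lower bounds is at least a quarter of their sum. Together with Section B.1, this proves Theorem 4.4. ∎
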